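\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}

\title{A short proof of the quantum minimum\\ description length formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
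Hayden, Maloney, Wang, and Yang determined, up to $o(1)$, the memory
needed to store $n$ copies of a density matrix in an unknown eigenbasis
with vanishing error. Their theorem assumes a fixed dimension and a
fixed, known spectrum whose nonzero eigenvalues are distinct. We give a
short proof under the same assumptions. The main technical step of the
original argument is an error estimate for cloning between irreducible
representations. We replace its proof by two one-line operator
inequalities, which bound the error by one minus a ratio of dimensions.
The only representation theory used is Schur--Weyl duality, the Weyl
dimension formula, the tableau description of weights, and the Cartan
embedding. The code needs no typical set, and its error bound improves
from $O(\log n/\sqrt n)$ to $O(1/\sqrt n)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In Schumacher compression a mixed source must stay entangled with its
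reference, and the memory cost is linear in the number of
copies~\cite{schumacher}. If only the copies themselves have to be
returned, a logarithmic cost suffices. Hayden, Maloney, Wang, and Yang
(HMWY) recently found this cost, constant term included, for states with
known and distinct nonzero eigenvalues~\cite{hmwy}. They named it the
quantum minimum description length. This paper gives a simpler proof of
their result.

Let $\rho=\operatorname{diag}(x_1,\ldots,x_d)$ be a density matrix, and
put $\rho_g:=g\rho g^\dagger$ for $g\in\mathrm U(d)$. A \emph{code}
consists of a quantum channel $\cE_n$ from $(\mathbb C^d)^{\otimes n}$
to a memory $M_n$ and a channel $\cD_n$ in the opposite direction. The
channels are chosen with knowledge of $x$ but not of $g$. Any classical
record counts as part of $M_n$, and the cost is $|M_n|:=\log\dim M_n$,
with binary logarithms. The worst-case and Haar-average errors are
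\[
\delta_n:=\sup_g\frac12
\|\cD_n\circ\cE_n(\rho_g^{\otimes n})-\rho_g^{\otimes n}\|_1,
\qquad
\overline\delta_n:=\int\frac12
\|\cD_n\circ\cE_n(\rho_g^{\otimes n})-\rho_g^{\otimes n}\|_1\,\dd g .
\]

\begin{thm}[Optimal memory cost]\label{thm:cost}
Fix $d$ and a spectrum with $x_1>\cdots>x_r>0$ and $x_i=0$ for $i>r$.
Let
\[
L_{d,r}(n,x):=\frac{r(2d-r-1)}2\log n
+\sum_{1\le i<j\le r}\log(x_i-x_j)
+(d-r)\sum_{i=1}^r\log x_i-\sum_{k=d-r}^{d-1}\log k! .
\]
There are codes with $|M_n|=L_{d,r}(n,x)+O(1/n)$ and
$\delta_n=O(1/\sqrt n)$. Conversely, if a sequence of codes has
$\overline\delta_n\to0$, and in particular if it has $\delta_n\to0$,
then
\[
\liminf_{n\to\infty}\bigl[|M_n|-L_{d,r}(n,x)\bigr]\ge0 .
\]
\end{thm}

This contains Theorem~1 of~\cite{hmwy}, which has $o(1)$ and
$O(\log n/\sqrt n)$ in place of our two remainders. The assumptions on
$x$ stay in force throughout, and implied constants depend only on $d$
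and $x$. For $d=1$ we have $L_{1,1}=0$ and nothing needs storing, so we
take $d\ge2$.

The code of HMWY moves each Schur block of $\rho_g^{\otimes n}$ into one
fixed irreducible representation by a generalized cloning channel. Most
of their proof goes into bounding the error of that channel
\cite[Section~7]{hmwy}. They keep one Kraus operator and analyze it on
each weight space. This requires Kostant's multiplicity formula, a
perturbation bound for projectors derived from a Casimir gap, and
estimates on the mean depth of a weight and on a ratio of eigenvalues.

We show that this analysis can be omitted. For $\nu=\mu+\omega$, the
block of $\rho$ with highest weight $\nu$ is a restriction of the tensor
product of the blocks with highest weights $\mu$ and $\omega$. The
cloner puts the identity in place of the second factor, as HMWY point
out when interpreting the channel. If each block is scaled to have
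operator norm one, this replacement can only increase the operator.
Restoring the traces then bounds the error by $1-d_\mu/d_\nu$, where
$d_\mu$ and $d_\nu$ are the dimensions. The same holds for the reverse
channel.

We also dispense with the typical set, the padded target, and the
large-deviation estimate of~\cite{hmwy}. Every block is sent to the
representation with highest weight $\lfloor nx\rfloor$ by cloning up and
then down. The error is at most linear in the distance between the
labels, and the variance of a binomial distribution bounds its average.
This removes the factor $\log n$. The converse argument of HMWY is
already short, and we keep it and reproduce it in full.

Section~\ref{sec:background} discusses earlier work and describes the
Schur blocks. Section~\ref{sec:cloner} states the cloning bound.
Sections~\ref{sec:direct} and~\ref{sec:converse} deduce the two halves
of Theorem~\ref{thm:cost}, and Section~\ref{sec:bound} proves the
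cloning bound. No result of~\cite{hmwy} is assumed.

\section{Background}\label{sec:background}

\subsection{Related work}

Plesch and Bu\v zek compressed copies of a pure qubit into
logarithmically many qubits~\cite{plesch}, and Yang, Chiribella, and
Ebler treated mixed states~\cite{yce}. For qubits, Yang, Chiribella, and
Hayashi introduced the design used here: measure the Schur label, clone
into a fixed representation, and resample the label when
decoding~\cite{ych}. The optimal leading term for qudits is due to Yang,
Bai, Chiribella, and Hayashi~\cite{ybch}.

The channels of Section~\ref{sec:cloner} generalize Werner's
cloner~\cite{werner} and are taken from~\cite{hmwy}. Fei and Wang use
the forward channel for mixed-state cloning at fixed gain, and compute
its asymptotic fidelity on weight spaces~\cite{feiwang}. Dimension
ratios are familiar as fidelities for cloning pure states and coherent
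states~\cite{werner,chiribella,structured}. They also control the error
in the de Finetti theorem for Cartan products of Christandl, K\"onig,
Mitchison, and Renner~\cite{ckmr}. Theorem~\ref{thm:clone} shows that
the pure-state bound remains valid for mixed Schur blocks.

Several auxiliary facts below also occur in~\cite{hmwy}.
Lemma~\ref{lem:spectra} obtains from one tableau formula the estimates
behind their Lemma~3 and the consequence of their Lemma~5 that we need.
The injection in its proof is their shift of Gelfand--Tsetlin patterns,
written for tableaux. Our two uses of the Weyl formula correspond to
their Lemmas~1 and~10. Comparing the Schur label with a multinomial
variable is a standard way to prove the spectrum estimation theorem of
Keyl and Werner~\cite{keyl,christandl}.

\subsection{Schur blocks}\label{sec:blocks}

Let $\cP_s$ be the set of partitions with at most $s$ rows, including
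the empty one, written as vectors of length $d$. For $\lambda\in\cP_d$,
let $\pi_\lambda$ be the irreducible polynomial representation of
$\mathrm{GL}(d,\mathbb C)$ with highest weight $\lambda$, acting on
$\h_\lambda$. It extends to all $d\times d$ matrices, and its
restriction to $\mathrm U(d)$ is irreducible and taken to be unitary. We
use four textbook facts~\cite{fultonharris,fulton}.

\begin{enumerate}
\item \emph{Schur--Weyl duality.} In a fixed orthonormal basis, every
$d\times d$ matrix $A$ satisfies
$A^{\otimes n}=\bigoplus_{\lambda}\pi_\lambda(A)\otimes\id_{\cM_\lambda}$.
The sum is over $\lambda\in\cP_d$ of size $n$, and $\dim\cM_\lambda$ is
the number of standard tableaux of shape $\lambda$.

\item \emph{Weyl's formula.} The dimension of $\h_\lambda$ is
\begin{equation}\label{eq:weyl}
d_\lambda=\prod_{1\le i<j\le d}\frac{\lambda_i-\lambda_j+j-i}{j-i}.
\end{equation}

\item \emph{Weights.} The space $\h_\lambda$ has an orthonormal basis
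indexed by the semistandard tableaux of shape $\lambda$ with entries in
$\{1,\ldots,d\}$ (rows increase weakly and columns strictly). In this
basis $\pi_\lambda(\operatorname{diag}(y_1,\ldots,y_d))$ is diagonal.
Its eigenvalue at a tableau is the product of $y_j$ over all entries $j$
of the tableau.

\item \emph{Cartan embedding.} If $\mu,\omega\in\cP_d$ and
$\nu=\mu+\omega$, there is an isometry
$V:\h_\nu\to\h_\mu\otimes\h_\omega$ such that, for every matrix $A$,
\begin{equation}\label{eq:cartan}
V\pi_\nu(A)=\bigl(\pi_\mu(A)\otimes\pi_\omega(A)\bigr)V .
\end{equation}
\end{enumerate}

For $\lambda\in\cP_r$, write $x^\lambda:=\prod_{i\le r}x_i^{\lambda_i}$
and set
\[
T_\lambda:=\frac{\pi_\lambda(\rho)}{x^\lambda},\qquad
Z_\lambda:=\Tr T_\lambda,\qquad
\rho_\lambda:=\frac{T_\lambda}{Z_\lambda},\qquad
\rho_{g,\lambda}:=\pi_\lambda(g)\rho_\lambda\pi_\lambda(g)^\dagger .
\]
A tableau with more than $r$ rows has an entry larger than $r$, so
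$\pi_\lambda(\rho)=0$ for $\lambda\notin\cP_r$. With $\tau_\lambda$ the
maximally mixed state on $\cM_\lambda$, we therefore have
\begin{equation}\label{eq:schur}
\rho_g^{\otimes n}
=\bigoplus_{\lambda\in\cP_r,\ \lambda\vdash n}
q_\lambda\,\rho_{g,\lambda}\otimes\tau_\lambda,
\qquad q_\lambda:=Z_\lambda\,x^\lambda\dim\cM_\lambda .
\end{equation}

\begin{lem}[Block spectra]\label{lem:spectra}
Put $\theta:=\max_{i<r}x_{i+1}/x_i<1$ and
$K:=\prod_{i<j\le r}(1-x_j/x_i)^{-1}$, with $\theta=0$ and $K=1$ if
$r=1$. For all $\lambda,\omega\in\cP_r$:
\begin{enumerate}
\item[(a)] $T_\lambda$ has the simple eigenvalue $1$, and its other
eigenvalues lie in $[0,\theta]$;
\item[(b)] $Z_\lambda\le K$;
\item[(c)] $Z_\lambda\le Z_{\lambda+\omega}$.
\end{enumerate}
\end{lem}

\begin{proof}
Only tableaux with entries at most $r$ give nonzero eigenvalues. In such
a tableau, let $m_{ij}$ count the entries $j$ in row $i$. All entries of
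row $i$ are at least $i$. Hence the shape and the array
$(m_{ij})_{i<j\le r}$ determine the tableau, and the corresponding
eigenvalue of $T_\lambda$ is
\begin{equation}\label{eq:eigenvalue}
\prod_{i<j\le r}(x_j/x_i)^{m_{ij}} .
\end{equation}
The zero array occurs once and every other array gives at most $\theta$,
which proves (a). The sum of~\eqref{eq:eigenvalue} over all arrays of
nonnegative integers is $K$, which proves (b).

For (c), insert $\omega_i$ new entries $i$ at the start of each row $i$.
Since $\omega_i\ge\omega_{i+1}$, each entry of row $i+1$ now lies below
a new $i$ or below an entry no larger than its former upper neighbor.
The result is thus a semistandard tableau of shape $\lambda+\omega$. It
has the same array $(m_{ij})_{i<j}$, so the insertion is injective and
preserves~\eqref{eq:eigenvalue}.
\end{proof}

\section{Generalized cloning channels}\label{sec:cloner}

\begin{defn}[Cloner and reverse cloner]
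For $\mu,\omega\in\cP_r$, $\nu=\mu+\omega$, and $V$ as
in~\eqref{eq:cartan}, let
\begin{equation}\label{eq:channels}
\cC_{\mu\to\nu}(X):=\frac{d_\mu}{d_\nu}V^\dagger(X\otimes\id_\omega)V,
\qquad
\cC_{\nu\to\mu}(Y):=\Tr_\omega(VYV^\dagger).
\end{equation}
\end{defn}

Both maps are completely positive. By~\eqref{eq:cartan} they are
covariant, meaning that they intertwine conjugation by $\pi_\mu(g)$ and
by $\pi_\nu(g)$ for $g\in\mathrm U(d)$. In particular
$\Tr_\omega(VV^\dagger)$ commutes with every $\pi_\mu(g)$. Its trace is
$d_\nu$, so Schur's lemma gives
\begin{equation}\label{eq:marginal}
\Tr_\omega(VV^\dagger)=\frac{d_\nu}{d_\mu}\id_\mu .
\end{equation}
This identity and $V^\dagger V=\id_\nu$ show that both maps preserve the
trace.

\begin{thm}[Cloning accuracy]\label{thm:clone}
Let $\mu,\omega\in\cP_r$ and $\nu=\mu+\omega$. Then
\begin{equation}\label{eq:order}
\cC_{\mu\to\nu}(\rho_\mu)\ge\frac{d_\mu}{d_\nu}\,\rho_\nu,
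\qquad
\rho_\mu\ge\frac{d_\mu}{d_\nu}\,\cC_{\nu\to\mu}(\rho_\nu).
\end{equation}
Both $\frac12\|\cC_{\mu\to\nu}(\rho_\mu)-\rho_\nu\|_1$ and
$\frac12\|\cC_{\nu\to\mu}(\rho_\nu)-\rho_\mu\|_1$ are at most
\begin{equation}\label{eq:ratio}
1-\frac{d_\mu}{d_\nu}\le\binom d2\frac{\omega_1-\omega_d}{b_\nu+1},
\qquad\text{where}\quad
b_\nu:=\min_{i\le\min(r,d-1)}(\nu_i-\nu_{i+1}).
\end{equation}
\end{thm}

The proof is in Section~\ref{sec:bound}. By covariance, the same bounds
hold for $\rho_{g,\mu}$ and $\rho_{g,\nu}$ for every $g$.

\section{Achievability}\label{sec:direct}

The memory is $\h_\Lambda$, where $\Lambda_i:=\lfloor nx_i\rfloor$. The
cloning channels connect two labels only if their difference is a
partition, so we pass through a third label. For $\lambda\in\cP_r$, set
\begin{equation}\label{eq:intermediate}
k_\lambda:=\sum_i|\lambda_i-\Lambda_i|,\qquad
\nu:=\Lambda+k_\lambda\,(r,r-1,\ldots,1,0,\ldots,0).
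\end{equation}
Every entry of $\Lambda-\lambda$, and every difference of two entries,
has absolute value at most $k_\lambda$. Hence $\nu-\lambda$ and
$\nu-\Lambda$ both belong to $\cP_r$, and their first rows are at most
$(r+1)k_\lambda$. We can therefore define
\[
\cF_\lambda:=\cC_{\nu\to\Lambda}\circ\cC_{\lambda\to\nu},
\qquad
\cG_\lambda:=\cC_{\nu\to\lambda}\circ\cC_{\Lambda\to\nu}.
\]

\begin{tcolorbox}[colback=gray!5!white,colframe=gray!70!black,
title=Compression scheme]
\textbf{Encoder $\cA_n$.} Measure the Schur label $\lambda$, trace out
$\cM_\lambda$, and apply $\cF_\lambda$. Keep only the output in
$\h_\Lambda$. If $\lambda\notin\cP_r$, which never happens for a source
state, output $\id_\Lambda/d_\Lambda$.

\medskip
\textbf{Decoder $\cB_n$.} Draw a fresh label $\lambda$ with probability
$q_\lambda$, apply $\cG_\lambda$, and adjoin $\tau_\lambda$. That is,
$\cB_n(Y)=\bigoplus_\lambda q_\lambda\,\cG_\lambda(Y)\otimes\tau_\lambda$.
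\end{tcolorbox}

\begin{thm}[Achievability]\label{thm:direct}
We have $\log d_\Lambda=L_{d,r}(n,x)+O(1/n)$. There is a sequence
$\varepsilon_n=O(1/\sqrt n)$ such that, for all $g\in\mathrm U(d)$,
\begin{equation}\label{eq:equivalence}
\frac12\|\cA_n(\rho_g^{\otimes n})-\rho_{g,\Lambda}\|_1\le\varepsilon_n,
\qquad
\frac12\|\cB_n(\rho_{g,\Lambda})-\rho_g^{\otimes n}\|_1\le\varepsilon_n .
\end{equation}
The code $(\cA_n,\cB_n)$ has error $\delta_n\le2\varepsilon_n$.
\end{thm}

\begin{proof}
\emph{Memory size.} In the formula~\eqref{eq:weyl} for $d_\Lambda$, the
factors with $i>r$ equal one. There are $r(2d-r-1)/2$ factors with
$i\le r$. Their numerators are $n(x_i-x_j)(1+O(1/n))$, and their
denominators multiply to $\prod_{i\le r}(d-i)!$. Taking logarithms gives
$L_{d,r}(n,x)+O(1/n)$.

\emph{Error in one block.} Let
$\Delta:=\min_{i\le\min(r,d-1)}(x_i-x_{i+1})>0$. The label $\nu$
in~\eqref{eq:intermediate} satisfies
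$b_\nu+1\ge b_\Lambda+1\ge n\Delta$. Apply Theorem~\ref{thm:clone} to
each of the two steps in $\cF_\lambda$ and in $\cG_\lambda$. Channels
contract the trace distance, so the errors of the steps add at worst.
Thus
\[
\frac12\|\cF_\lambda(\rho_{g,\lambda})-\rho_{g,\Lambda}\|_1
\le\frac{Ck_\lambda}n,
\qquad
\frac12\|\cG_\lambda(\rho_{g,\Lambda})-\rho_{g,\lambda}\|_1
\le\frac{Ck_\lambda}n,
\]
where $C:=d(d-1)(r+1)/\Delta$. By~\eqref{eq:schur} and convexity,
\eqref{eq:equivalence} holds with
$\varepsilon_n:=(C/n)\sum_\lambda q_\lambda k_\lambda$. Contractivity
and the triangle inequality then give $\delta_n\le2\varepsilon_n$.

\emph{Averaging.} A standard tableau is determined by the sets of
entries in its rows, so $\dim\cM_\lambda\le n!/\prod_i\lambda_i!$. Let
$N$ be a multinomial vector with $n$ trials and probabilities $x$.
By~\eqref{eq:schur} and Lemma~\ref{lem:spectra}(b),
\[
q_\lambda\le K\frac{n!}{\prod_i\lambda_i!}\,x^\lambda=K\Pr[N=\lambda].
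\]
Each $N_i$ has mean $nx_i$ and variance at most $n$. Therefore
\[
\sum_\lambda q_\lambda k_\lambda
\le K\sum_{i\le r}\mathbb E|N_i-\Lambda_i|
\le Kr(\sqrt n+1),
\]
and $\varepsilon_n=O(1/\sqrt n)$.
\end{proof}

\section{Converse}\label{sec:converse}

By~\eqref{eq:equivalence}, any code for the source yields a code for the
states $\rho_{g,\Lambda}$ with the same memory. Testing its output on
the top eigenvector shows that this memory must be almost as large as
$\h_\Lambda$. This is the argument
of~\cite[Proposition~4 and Theorem~4]{hmwy}.

\begin{thm}[Converse]\label{thm:converse}
Every code $(\cE_n,\cD_n)$ with Haar-average error $\overline\delta_n$
satisfies
\[
\dim M_n\ge d_\Lambda
\left(1-\frac{K(\overline\delta_n+2\varepsilon_n)}{1-\theta}\right).
\]
\end{thm}

\begin{proof}
We may assume $\dim M_n<\infty$. Put $\cE:=\cE_n\circ\cB_n$ and
$\cD:=\cA_n\circ\cD_n$. By~\eqref{eq:equivalence}, contractivity, and
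the triangle inequality,
\begin{equation}\label{eq:transfer}
\int\frac12\|\cD\circ\cE(\rho_{g,\Lambda})-\rho_{g,\Lambda}\|_1\,\dd g
\le\overline\delta_n+2\varepsilon_n .
\end{equation}
Let $W_g:=Z_\Lambda\rho_{g,\Lambda}$, a unitary conjugate of
$T_\Lambda$, and let $P_g$ be the rank-one projector onto its top
eigenvector. Lemma~\ref{lem:spectra}(a) gives $\Tr(P_gW_g)=1$ and
$W_g\le\theta\,\id_\Lambda+(1-\theta)P_g$. The state $\cE(P_g)$ is at
most $\id_{M_n}$, so
\[
\cD\circ\cE(W_g)\le
\theta\,\cD\circ\cE(\id_\Lambda)+(1-\theta)\,\cD(\id_{M_n}).
\]
The right side does not depend on $g$ and has trace
$\theta d_\Lambda+(1-\theta)\dim M_n$. Moreover
$\int P_g\,\dd g=\id_\Lambda/d_\Lambda$ by Schur's lemma. Using
\eqref{eq:transfer} and $Z_\Lambda\le K$ for the first inequality, we
obtain
\[
1-K(\overline\delta_n+2\varepsilon_n)
\le\int\Tr\bigl[P_g\,\cD\circ\cE(W_g)\bigr]\,\dd g
\le\theta+(1-\theta)\frac{\dim M_n}{d_\Lambda},
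\]
which is the stated bound.
\end{proof}

If $\overline\delta_n\to0$, it follows that
$|M_n|\ge\log d_\Lambda-o(1)$. Together with Theorem~\ref{thm:direct},
this gives Theorem~\ref{thm:cost}.

\section{Trace-distance bounds for generalized cloning}\label{sec:bound}

\begin{proof}[Proof of Theorem~\ref{thm:clone}]
Let $\{|a\rangle\}$ be an orthonormal eigenbasis of $T_\omega$. Its
eigenvalues $t_a$ lie in $[0,1]$ by Lemma~\ref{lem:spectra}(a). Put
$V_a:=(\id_\mu\otimes\langle a|)V$. Since $V$ is an isometry
satisfying~\eqref{eq:marginal},
\[
\sum_aV_a^\dagger V_a=\id_\nu,\qquad
\sum_aV_aV_a^\dagger=\frac{d_\nu}{d_\mu}\id_\mu .
\]
Take $A=\sqrt\rho$ in~\eqref{eq:cartan} and divide by
$\sqrt{x^\nu}=\sqrt{x^\mu x^\omega}$. This gives
$VT_\nu^{1/2}=(T_\mu^{1/2}\otimes T_\omega^{1/2})V$, that is,
\[
V_aT_\nu^{1/2}=\sqrt{t_a}\;T_\mu^{1/2}V_a .
\]
Multiply this identity by its adjoint, in each of the two orders, and
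sum over $a$. Since $t_a\le1$,
\begin{align*}
T_\nu&=\sum_at_a\,V_a^\dagger T_\mu V_a
\le\frac{d_\nu}{d_\mu}\,\cC_{\mu\to\nu}(T_\mu),\\
\cC_{\nu\to\mu}(T_\nu)&=\sum_at_a\,T_\mu^{1/2}V_aV_a^\dagger T_\mu^{1/2}
\le\frac{d_\nu}{d_\mu}\,T_\mu .
\end{align*}
By Lemma~\ref{lem:spectra}(c), $Z_\nu\ge Z_\mu$. We may therefore divide
the left sides by $Z_\nu$ and the right sides by $Z_\mu$, which
proves~\eqref{eq:order}.

If two states satisfy $\sigma\ge c\sigma'$ with $0\le c\le1$, then
$\sigma-\sigma'=(\sigma-c\sigma')-(1-c)\sigma'$ is a difference of two
positive operators of trace $1-c$. Hence
$\frac12\|\sigma-\sigma'\|_1\le1-c$, and both errors are at most
$1-d_\mu/d_\nu$. Finally, by~\eqref{eq:weyl},
\[
\frac{d_\mu}{d_\nu}
=\prod_{i<j}\left(1-\frac{\omega_i-\omega_j}{\nu_i-\nu_j+j-i}\right)
\ge1-\sum_{i<j}\frac{\omega_i-\omega_j}{\nu_i-\nu_j+j-i},
\]
because each subtracted fraction lies in $[0,1)$. Those with $i>r$
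vanish, and the others are at most $(\omega_1-\omega_d)/(b_\nu+1)$. This
proves~\eqref{eq:ratio}.
\end{proof}

\begin{rem}[The cloning theorem of HMWY]
Although it is not needed above, Theorem~\ref{thm:clone} also recovers
all of~\cite[Theorem~2]{hmwy}. That theorem bounds both errors by
$C_{d,x}\|\omega\|_1/(b_\mu+1)$ whenever $\mu,\nu\in\cP_r$ and
$\omega=\nu-\mu$ is nonincreasing. Negative entries of $\omega$ are
possible only if $r=d$. In that case, add $|\omega_d|$ to every entry of
$\nu$ and $\omega$. This twist by a power of the determinant changes
neither the states, the channels, nor $\omega_1-\omega_d$. Since
$b_\nu\ge b_\mu$, and $\omega_1-\omega_d\le\|\omega\|_1$ for the
original $\omega$, we get their bound with the spectrum-independent
constant $\binom d2$.

HMWY specify the channels by their Choi operators. These are the
normalized projectors onto the unique copy of $\h_\omega$ in
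$\h_\mu^*\otimes\h_\nu$ and onto its dual. The
maps~\eqref{eq:channels} agree with this description. Indeed, the spans
of their Kraus operators, $\operatorname{span}\{V_a^\dagger\}$ and
$\operatorname{span}\{V_a\}$, are copies of $\h_\omega$ and
$\h_\omega^*$ by~\eqref{eq:cartan}. Each Choi operator is invariant and
supported on the corresponding irreducible subspace, so it is a multiple
of the projector by Schur's lemma.
\end{rem}

\end{document}
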